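# A short proof of the dominated CFTP theorem, with an application to perfect Metropolis-Hastings simulation

Claude

*Autonomous unpublished manuscript*

## Abstract

The dominated CFTP theorem of Kendall and Møller concerns a convergent process trapped between nested lower and upper processes, which stay together once they meet. If these lie below a stationary process which eventually visits the minimal state, then their common value at coalescence is an exact draw from equilibrium. We prove the theorem in full generality from one inclusion of events at a fixed time horizon, without an almost sure limit or dominated convergence. The proof also gives a total variation bound. Since the original proof is short, the saving is modest. We then verify the hypotheses for the cell-by-cell Metropolis-Hastings sampler of a locally stable point process on a standard Borel space, using sufficiently small cells and modified lower and upper processes.

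**Keywords:** COUPLING FROM THE PAST (CFTP); COUPLING INEQUALITY; DOMINATED CFTP; LOCAL STABILITY; METROPOLIS-HASTINGS; PERFECT SIMULATION; SPATIAL POINT PROCESS.

**AMS Subject Classification:** 60G55, 60J10, 65C05

## 1 Introduction

A simulation stopped at a fixed time usually gives only an approximation to equilibrium. Propp and Wilson [13] removed this error by starting coupled copies further and further in the past, until the starting point ceases to matter. Kendall [7] extended their method to point processes, where a random *dominating process* takes the place of a largest state. Kendall and Møller [8, Theorem 3.1] (journal version [9]) then gave general conditions for this *dominated CFTP* to be correct, without any Markov assumption.

Their proof first shows that the algorithm terminates. It next identifies the output as the almost sure limit of target processes started ever earlier, and finally finds the law of that limit by dominated convergence. The proof below needs only one target process, started at time $-n$. If the dominating process visits the minimal state during $[-n,0]$, then the algorithm has stopped *and* its output is the final value of that target process. Termination and exactness both follow from this one statement.

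The ingredients are not new. The squeeze between lower and upper processes is that of [8], and the last step is the coupling inequality [10]. Häggström [2, Chapter 10] argues at a fixed horizon for finite-state CFTP, by comparison with a chain in equilibrium, and Huber [5, §3] makes a similar comparison for birth-and-death processes. Huber [6, Lemma 3.2] obtains a related bound by induction, for recursive algorithms which are locally correct. The general theorem assumes neither an equilibrium copy below the dominating process nor local correctness, and our proof uses neither.

We know of no simpler proof of the full statement. However, it is a streamlining of a proof of a few lines, not a new method, and experts may well have noticed it.

In §2 we fix notation for point processes. The theorem and its proof are in §3, which can be read on its own. In §4 we treat the principal application of [8], perfect Metropolis-Hastings simulation, and §5 contains a brief discussion.

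## 2 Locally stable point processes

Let $S$ be a Borel subset of a complete separable metric space, carrying a nonzero finite diffuse measure $\lambda$. Write $\Omega$ for the space of finite subsets of $S$, and $\mu$ for the law of the Poisson process of intensity measure $\lambda$. A probability density $f$ with respect to $\mu$ is *locally stable* if, for some $K>0$,

$$f(z\cup\{\xi\})\;\le\;Kf(z)\qquad\text{for all } z\in\Omega,\ \xi\in S\setminus z. \tag{2.1}$$

Put $\ell^*(z;\xi)=f(z\cup\{\xi\})/f(z)$, with value $0$ when $f(z)=0$. Then $\ell^*\le K$, and $f(z)\ell^*(z;\xi)=f(z\cup\{\xi\})$ in all cases.

Consider an update which adds a point $\xi$ to $z$ with probability $b(z,\xi)\lambda(\mathrm d\xi)$, deletes $\xi$ from $z\cup\{\xi\}$ with probability $d(z,\xi)$, and otherwise does nothing. It is reversible with respect to a density $h$ provided that

$$h(z)\,b(z,\xi)\;=\;h(z\cup\{\xi\})\,d(z,\xi). \tag{2.2}$$

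This standard criterion (see [1]) follows from the Poisson identity

$$\int\sum_{\xi\in z}G(z\setminus\{\xi\},\xi)\,\mu(\mathrm dz)=\iint G(z,\xi)\,\lambda(\mathrm d\xi)\,\mu(\mathrm dz),\qquad G\ge0 .$$

## 3 Dominated CFTP in a general context

Let $(\mathcal X,\preceq)$ be a partially ordered state space with least element $\mathbf 0$. Time may be discrete or continuous. As is implicit in [8], the events considered are measurable, and weak convergence refers to bounded continuous functions which determine probability measures on $\mathcal X$.

We are given an $\mathcal X$-valued *dominating process* $D$ and a *mark process* $M$, both defined for all positive and negative times. The *target processes* $X$ and $X_n$, for $n=1,2,4,\ldots$, start from $\mathbf 0$ at times $0$ and $-n$ respectively. They are obtained by applying the same functional $F$ to segments of $(D,M)$, each read from its own initial time:

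$$X(t)=F\big((D,M)|_{[0,t]},\,t\big),\qquad X_n(t)=F\big((D,M)|_{[-n,t]},\,t+n\big). \tag{3.1}$$

The *lower* and *upper processes* $L_n$, $U_n$ are also built from $(D,M)$, starting from $\mathbf 0$ and $D(-n)$ at time $-n$. For $-n\le s\le 0$ we require

$$L_n(s)\preceq X_n(s)\preceq U_n(s)\preceq D(s), \tag{3.2}$$

$$L_n(s)=U_n(s)\quad\Longrightarrow\quad L_n(0)=U_n(0), \tag{3.3}$$

$$L_n(0)\preceq L_{2n}(0)\preceq U_{2n}(0)\preceq U_n(0). \tag{3.4}$$

These are special cases of the sandwiching and funnelling conditions [8, Eqs. (3.5)–(3.7)], so we assume no more than [8] does. Set $L_{1/2}=\mathbf 0$ and $U_{1/2}=D$; then Eq. (3.4) also holds for $n=1/2$, by Eq. (3.2). Define

$$T=\inf\{n\in\{1/2,1,2,4,\ldots\}:L_n(0)=U_n(0)\}.$$

The *output* is $Y=L_T(0)=U_T(0)$, with $Y=\mathbf 0$ if $T=\infty$.

**Theorem 3.1 (Dominated CFTP):** *Suppose that Eqs. (3.1)–(3.4) hold, that $(D,M)$ is stationary, and that*

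$$q(n)=\mathbf P\big[\,D\text{ does not visit }\mathbf 0\text{ during }[0,n]\,\big]\;\longrightarrow\;0 .$$

*Then $T<\infty$ almost surely, and for every measurable $g:\mathcal X\to[0,1]$,*

$$\big|\,\mathbf E\,g(Y)-\mathbf E\,g(X(n))\,\big|\;\le\;q(n),\qquad n=1,2,4,\ldots \tag{3.5}$$

*In particular, if $X(t)$ converges weakly to $\pi$ then $Y$ has distribution $\pi$.*

**Proof:** Fix $n$, and suppose that $D(s)=\mathbf 0$ for some $s\in[-n,0]$. Then $L_n(s)=U_n(s)$ by Eq. (3.2), so $T\le n$ by Eq. (3.3). Eqs. (3.2) and (3.4) now give

$$Y=L_T(0)\preceq X_n(0)\preceq U_T(0)=Y .$$

By stationarity the supposition fails with probability $q(n)$, and $X_n(0)$ has the law of $X(n)$. Hence $\mathbf P[T=\infty]\le q(n)$ and Eq. (3.5) holds. Let $n\to\infty$. □

**Remark 3.2:** The weak convergence hypothesis of [8] serves only to identify the law of $Y$. Without it, Eq. (3.5) still shows that the laws of $X(1),X(2),X(4),\ldots$ converge to that of $Y$ in total variation. Since the squeeze uses only $T\le n$, the bound $q(n)$ can be improved to $\mathbf P[T>n]$.

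## 4 Perfect Metropolis-Hastings simulation

Now take $\mathcal X=\Omega$, ordered by inclusion, so that $\mathbf 0=\emptyset$. Let $f$ satisfy Eq. (2.1), and let $\pi$ be the law with density $f$. Partition $S$ into measurable cells $C_1,\ldots,C_k$ such that

$$0\;<\;p_j=K\lambda(C_j)\;<\;1. \tag{4.1}$$

One unit of time is a sweep through the cells in the order $1,\ldots,k,k,\ldots,1$. The dominating and target chains below, and the coupling between them, are those of [8, §5]. The lower and upper processes are different.

### 4.1 Metropolis-Hastings chains

Consider an update of the cell $C=C_j$, and write $p=p_j$ and $N(z)=\#(z\cap C)$. Let $y$ be the current dominating configuration. The mark for this update has three independent parts:

- a uniform variable $V$ on $(0,1)$;
- a point $\xi$ with law $\lambda(\cdot\cap C)/\lambda(C)$, almost surely not in $y$;
- a uniformly random ordering of $y\cap C$.

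The dominating configuration gains $\xi$ if $V\le p/(1+p)$. Otherwise it loses its first point in $C$, if it has one. A target configuration $z\subseteq y$ moves to

$$\phi(z)=\begin{cases} z\cup\{\xi\} & \text{if } V\le\beta(z):=\dfrac{p\,\ell^*(z;\xi)}{K\,(N(z)+1+p)},\\[2ex] z\text{ without its first point in }C & \text{if } V>\dfrac{p}{N(z)+p},\\[2ex] z&\text{otherwise.}\end{cases}$$

The first two cases are disjoint because $\ell^*\le K$, and the second cannot occur when $N(z)=0$. The ordering induced on $z\cap C$ is uniform, so the law of $\phi(z)$ does not depend on $y$.

For $\xi\in C$, the probabilities in Eq. (2.2) are as follows, and both vanish for $\xi\notin C$.

| | $b(z,\xi)$ | $d(z,\xi)$ |
|---|---|---|
| target | $\ell^*(z;\xi)/(N(z)+1+p)$ | $1/(N(z)+1+p)$ |
| dominating | $K/(1+p)$ | $1/\big((N(z)+1)(1+p)\big)$ |

Thus target updates are reversible with respect to $f$. Dominating updates are reversible with respect to the density proportional to $K^{\#(z)}\prod_j\#(z\cap C_j)!$. This is integrable by Eq. (4.1), and makes the cell counts independent and geometric.

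Let $D$ be the two-sided stationary dominating chain with this equilibrium, observed at the ends of sweeps. Let $M(t)$ list the marks used in the sweep ending at time $t$. Then $(D,M)$ is stationary, and iterating $\phi$ from $\emptyset$ defines $X$ and $X_n$ as in Eq. (3.1). To extend $(D,M)$ into the past one runs $D$ backwards by reversibility, and draws the marks conditionally on its transitions.

### 4.2 Coupling construction

Start $(L_n,U_n)$ from $(\emptyset,D(-n))$ at time $-n$. At each update replace the current pair $(L,U)$ by

$$L'=\bigcap_{L\subseteq z\subseteq U}\phi(z),\qquad U'=\bigcup_{L\subseteq z\subseteq U}\phi(z). \tag{4.2}$$

This is the bounding chain idea [3, 4], which is also the principle behind the birth-and-death construction in [8, §4.2].

**Theorem 4.1 (Perfect Metropolis-Hastings simulation):** *In the setting of §2, suppose that Eqs. (2.1) and (4.1) hold, and construct $L_n$, $U_n$ by Eq. (4.2). Then $T<\infty$ almost surely and $Y$ has density $f$.*

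**Proof:** *Domination.* Let $z\subseteq y$. If $z$ gains $\xi$ then $V\le p/(1+p)$, so $y$ gains it too. If $y$ loses a point $a\in z$, then $a$ is first in $z\cap C$ and $V>p/(1+p)\ge p/(N(z)+p)$, so $z$ loses it too. Hence $\phi(z)$ lies below the updated $y$.

*Sandwiching and funnelling.* Domination and Eq. (4.2) give Eq. (3.2) by induction. If $L=U$ then only one $z$ occurs in Eq. (4.2), which gives Eq. (3.3). Shrinking the interval $[L,U]$ shrinks $[L',U']$, and at time $-n$ the interval $[L_{2n},U_{2n}]$ lies inside $[\emptyset,D(-n)]$. This gives Eq. (3.4).

*Visits to $\emptyset$.* The vector of dominating cell counts, observed after each sweep, is a Markov chain on $\{0,1,2,\ldots\}^k$. It is irreducible: repeated deaths lead to zero, and from zero, idle steps followed by births lead to any vector. It has an invariant probability distribution, so it is recurrent. Thus the dominating chain almost surely visits $\emptyset$ from every initial state, and $q(n)\to0$.

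*Convergence.* Start a dominating chain and a target chain $X'$ from one configuration drawn from $\pi$. Using the same marks, run a copy of $X$ from $\emptyset$. When the dominating chain is empty, both target chains are empty, and they agree from then on. Since $X'(t)$ has law $\pi$ for all $t$, the law of $X(t)$ converges to $\pi$ in total variation. (Such use of the empty configuration goes back to [11, 12].)

Theorem 3.1 now applies. □

**Remark 4.2:** The update (4.2) can be made explicit. The point $\xi$ joins $L$ if $V\le\min\beta(z)$ and joins $U$ if $V\le\max\beta(z)$, the extremes being taken over $L\subseteq z\subseteq U$. Each of $L$, $U$ can lose only its own first point in $C$.

- $U$ loses its first point $a$ exactly when $V>p/(N(L\cup\{a\})+p)$. Indeed every admissible $z$ containing $a$ must delete it, and the smallest such $z$ has the highest threshold.
- $L$ loses its first point $a$ exactly when $V>p/(m+p)$, where $m$ counts $a$ and the later points of $U\cap C$. Indeed some admissible $z$ must delete $a$, and $m$ is the largest value of $N(z)$ for which $a$ can be first in $z\cap C$.

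**Remark 4.3:** These death rules differ from those of [8, Table 1]. There $U$ loses its first point whenever it has no birth and $V\ge p/(N(U)+p)$, and this can violate Eq. (3.2).

Take one cell and $\ell^*\equiv K/4$, and start from $(L,X,U)=(\emptyset,\emptyset,\{c\})$. Under the rules of [8], an update with $p/(4(2+p))<V<p/(4(1+p))$ and $\xi=a$ leads to $(\emptyset,\{a\},\{a,c\})$. Suppose the next update has $p/(2+p)<V<p/(1+p)$ and puts $a$ first. Then $U$ loses $a$ while $X$ keeps it.

This example concerns the text of January 2000 only. We have not seen the journal version [9] or its published correction, which may already deal with the point. The abstract theorem is unaffected.

## 5 Discussion

Theorem 3.1 reduces to the inclusion

$$\{D\text{ visits }\mathbf 0\text{ during }[-n,0]\}\;\subseteq\;\{T\le n,\ Y=X_n(0)\},$$

together with stationarity. In the Metropolis-Hastings application, visits to $\mathbf 0$ also supply convergence of the target chain, so no ergodic theory for general state spaces is needed. Defining the bounds by Eq. (4.2) makes sandwiching and funnelling immediate.

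We make no claim about running time. Visits to the empty configuration are typically rare, so $q(n)$ may be far larger than $\mathbf P[T>n]$. The extremes in Remark 4.2 may also be costly to compute for a general density.

## References

[1] C.J. Geyer and J. Møller. Simulation procedures and likelihood inference for spatial point processes. *Scand. J. Statist.*, 21:359–373, 1994.

[2] O. Häggström. *Finite Markov Chains and Algorithmic Applications*. Cambridge University Press, 2002.

[3] O. Häggström and K. Nelander. On exact simulation of Markov random fields using coupling from the past. *Scand. J. Statist.*, 26:395–411, 1999.

[4] M. Huber. Perfect sampling using bounding chains. *Ann. Appl. Prob.*, 14:734–753, 2004.

[5] M. Huber. Spatial birth-death swap chains. *Bernoulli*, 18:1031–1041, 2012.

[6] M. Huber. The fundamental theorem of perfect simulation. arXiv:1704.03561, 2017.

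[7] W.S. Kendall. Perfect simulation for the area-interaction point process. In L. Accardi and C.C. Heyde, editors, *Probability Towards 2000*, pages 218–234, New York, 1998. Springer.

[8] W.S. Kendall and J. Møller. Perfect Metropolis-Hastings simulation of locally stable point processes. Preprint, January 25, 2000.

[9] W.S. Kendall and J. Møller. Perfect simulation using dominating processes on ordered spaces, with application to locally stable point processes. *Adv. Appl. Prob.*, 32:844–865, 2000. Correction, *ibid.*, 35, 2003.

[10] T. Lindvall. *Lectures on the Coupling Method*. Wiley, 1992.

[11] J. Møller. On the rate of convergence of spatial birth-and-death processes. *Ann. Inst. Statist. Math.*, 41:565–581, 1989.

[12] C.J. Preston. Spatial birth-and-death processes. *Bull. Inst. Internat. Statist.*, 46:371–391, 1977.

[13] J.G. Propp and D.B. Wilson. Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Structures and Algorithms*, 9:223–252, 1996.
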